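\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\newcommand{\hP}{\widehat{P}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Optimal polynomials and exact worst-case convergence factors for smoothed aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smoothed aggregation multigrid for symmetric positive definite systems, assuming that the tentative prolongator has the weak approximation property with a known constant $K$. With a prolongator smoother of degree $\nu$ and polynomial relaxation of total degree $m$, the best worst-case two-grid spectral radius is proved to be exactly $1/T_{\min\{m,2\nu+1\}}\big(\frac{K+1}{K-1}\big)$, where $T_k$ is the Chebyshev polynomial of the first kind. For $m\leq 2\nu+1$, this equals the guarantee obtained by exact deflation of all eigenvalues below $1/K$. When the assumption holds on every level and at least $\nu+1$ pre- and post-relaxation steps are allowed, we also find the best worst-case factors of the symmetric V- and W-cycles. For the V-cycle with local relaxation, no constant-preserving interpolation with the same sparsity has a better worst case. Finally, a degree logarithmic in the condition number turns the weak approximation property into the strong one with the same constant.
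\end{abstract}

\section{Introduction}

Many iterative methods owe their efficiency to the extremal properties of the Chebyshev polynomials of the first kind, $T_k(\cos\phi)=\cos k\phi$ (see, e.g.,~\cite{Rivlin1990}). In smoothed aggregation algebraic multigrid (SA-AMG)~\cite{Vanek1996,Vanek1999,Vanek2001,Brezina2012}, they enter through the polynomial
\begin{equation}\label{classical}
\varphi_{\nu}(t):=\frac{(-1)^{\nu}\,T_{2\nu+1}(\sqrt{t})}{(2\nu+1)\sqrt{t}},
\end{equation}
which has degree $\nu$ and is used to smooth a tentative prolongator.

Let $A$ and $M$ be symmetric positive definite (SPD) matrices with $A\preceq M$, and set $X:=M^{-1}A$. Typically, $M$ is a multiple of the diagonal of $A$. Given $K>1$ and a tentative prolongator $P$, we call the triple $(A,M,P)$ \emph{$K$-admissible} if the weak approximation property
\begin{equation}\label{WAP}
\min_{v}\|u-Pv\|_{M}^{2}\leq K\|u\|_{A}^{2}\quad\text{for all }u
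\end{equation}
holds. For large classes of matrices, a prescribed $K$ can be enforced aggregate by aggregate~\cite{Napov2012,Krzysik2026}. Denote by $\PP_k$ the set of real polynomials of degree at most $k$ that equal $1$ at the origin. A prolongator smoother $s\in\PP_\nu$ defines $\hP:=s(X)P$, and $\Pi$ denotes the $A$-orthogonal projector onto the range of $\hP$. The two-grid method with polynomial pre- and post-relaxation has the error propagation matrix
\begin{equation}\label{TG}
E=q_{2}(X)(I-\Pi)q_{1}(X),\qquad q:=q_{1}q_{2}\in\PP_{m}.
\end{equation}

Brezina, Van\v{e}k, and Vassilevski~\cite{Brezina2012} analyzed SA-AMG with $s=\varphi_\nu$. They controlled the effect of smoothing on approximation by the quantity
\begin{displaymath}
C_{\nu}:=\sup_{t\in(0,1]}\frac{|1-\varphi_{\nu}(t)|}{\sqrt{t}},
\end{displaymath}
for which Xu and Zhang~\cite{Xu2018} later obtained $\frac14\leq\frac{C_\nu}{2\nu+1}\leq\frac49$. Hu, Vassilevski, and Xu~\cite{Hu2016} proved a two-grid bound under~\eqref{WAP} that improves as the degrees increase, and deduced uniform convergence of the W-cycle. Tezaur and Van\v{e}k~\cite{Tezaur2018a,Tezaur2018b} showed that repeated application of the prolongator smoother raises the order of this improvement. Lottes~\cite{Lottes2023} optimized the relaxation polynomial for a fixed coarse space with the strong approximation property. For the unsmoothed prolongator and a single relaxation step, the two-grid factor is known exactly~\cite{Falgout2005}. To our knowledge, no matching lower bound is known for SA-AMG with $\nu\geq1$, and the best polynomials have not been identified.

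In this paper, we solve this problem. The quantity that governs the worst-case convergence is
\begin{equation}\label{kappa}
\kappa(s):=1+\max_{t\in[0,1]}(Kt-1)s(t)^{2}.
\end{equation}
For the classical smoother, $\kappa(\varphi_\nu)=1+\frac{K-1}{(2\nu+1)^2}$. The unique minimizer $s_\nu$ of $\kappa$ over $\PP_\nu$ is obtained from $\varphi_\nu$ by a shift of the argument:
\begin{equation}\label{optimal}
s_{\nu}(t):=\frac{\varphi_{\nu}\big(\frac{Kt-1}{K-1}\big)}{\varphi_{\nu}\big(\frac{-1}{K-1}\big)},\qquad
\kappa(s_\nu)=\kappa_{\nu}:=\coth^{2}\big((2\nu+1)\theta\big),
\end{equation}
where $\theta:=\artanh K^{-1/2}$. Table~\ref{tab:1} compares the two polynomials.

Our main result (Theorem~\ref{thm:TG}) is the following identity for the spectral radius of~\eqref{TG}:
\begin{equation}\label{main}
\min_{q\in\PP_{m},\,s\in\PP_{\nu}}\ \sup_{(A,M,P)}\rho(E)=\frac{1}{T_{\min\{m,2\nu+1\}}\big(\frac{K+1}{K-1}\big)},
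\end{equation}
the supremum being taken over all $K$-admissible triples. Recall that $1/T_m\big(\frac{K+1}{K-1}\big)$ is the best factor that $m$ relaxation steps can guarantee when the coarse space is spanned by the exact eigenvectors of $X$ with eigenvalues below $1/K$. By~\eqref{main}, \emph{every} prolongator satisfying~\eqref{WAP} achieves this factor, with no loss at all, after $\lfloor m/2\rfloor$ smoothing steps. With fewer steps it cannot be guaranteed.

We prove three further results.
\begin{itemize}
\item Suppose that~\eqref{WAP} holds on every level of the smoothed hierarchy, and allow at least $\nu+1$ pre- and post-relaxation steps. Then the best worst-case factor of the symmetric V-cycle with $L+1$ levels is $1-\kappa_\nu^{-L}$. Level-independent convergence of the symmetric cycle of index $\gamma\geq2$ can be guaranteed if and only if $\kappa_\nu<\gamma$ (Theorem~\ref{thm:MG}).
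\item With banded relaxation, the worst-case V-cycle factor cannot be lowered by \emph{any} constant-preserving interpolation that has the sparsity pattern of smoothed aggregation, even for one-dimensional diffusion (Theorem~\ref{thm:path}).
\item If $A\succeq\alpha M$ and $K\alpha$ is small, then $s_\nu$ with $\nu\approx\frac{1}{4\theta}\log\frac{1}{K\alpha}$ yields the strong approximation property with the same constant $K$, and this degree is asymptotically necessary (Theorem~\ref{thm:approx}).
\end{itemize}
Our multilevel hypothesis differs from that of~\cite{Vanek2001,Brezina2012,Brousek2016}, where approximation is assumed in the energy norm of the finest level, so the multilevel bounds are not directly comparable. Throughout, cost is measured by polynomial degree; we do not estimate the fill-in of the coarse matrices.

\begin{table}[htbp]
\centering
\begin{tabular}{@{} cccccc @{}}
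\toprule
$\nu$ & $\kappa(\varphi_\nu)-1$ & $\kappa(s_\nu)-1$ & $\nu$ & $\kappa(\varphi_\nu)-1$ & $\kappa(s_\nu)-1$ \\
\midrule
0 & 11     & 11     & 4  & 0.1358 & $1.92\times10^{-2}$ \\
1 & 1.2222 & 0.9722 & 6  & 0.0651 & $1.77\times10^{-3}$ \\
2 & 0.4400 & 0.2277 & 8  & 0.0381 & $1.64\times10^{-4}$ \\
3 & 0.2245 & 0.0644 & 10 & 0.0249 & $1.52\times10^{-5}$ \\
\bottomrule
\end{tabular}
\caption{The classical and the optimal smoother for $K=12$. This $K$ is valid for the seven-point Laplacian with $M=2\diag(A)$ and $3\times3\times3$ aggregates.}
\label{tab:1}
\end{table}

\section{Preliminaries}

This section collects the facts on Chebyshev polynomials and on~\eqref{WAP} that are needed below. The matrix $X$ is self-adjoint with respect to $(u,v)_A:=v^TAu$, and its spectrum lies in $(0,1]$. From now on, we write
\begin{displaymath}
n:=2\nu+1,\qquad z=z(t):=\frac{Kt-1}{K-1},\qquad w_{s}(t):=(Kt-1)s(t)^{2}.
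\end{displaymath}
Thus $z$ maps $[1/K,1]$ onto $[0,1]$. For $0\leq t<1/K$, define $\theta_t>0$ by $\sinh^2\theta_t=-z(t)$. Then $\theta_0=\theta$ and $\cosh2\theta=\frac{K+1}{K-1}$. From~\eqref{classical}, we have
\begin{equation}\label{trig}
\varphi_{\nu}(\sin^{2}\phi)=\frac{\sin n\phi}{n\sin\phi},\qquad
\varphi_{\nu}(-\sinh^{2}\eta)=\frac{\sinh n\eta}{n\sinh\eta},
\end{equation}
and therefore
\begin{equation}\label{identity}
n^{2}z\,\varphi_{\nu}(z)^{2}=\frac{1-T_{n}(1-2z)}{2}=1-T_{n}\big(\sqrt{1-z}\big)^{2}\qquad(z\leq1).
\end{equation}

The first lemma is Chebyshev's classical growth estimate (see, e.g.,~\cite[Chapter 2]{Rivlin1990}), transplanted to $[1/K,1]$.

\begin{lemma}\label{lem:cheb}
Let $k\geq1$, and let $g$ be a real polynomial of degree at most $k$ with $|g|\leq1$ on $[1/K,1]$. Then $|g(t)|\leq T_k(1-2z(t))=\cosh(2k\theta_t)$ for $0\leq t<1/K$. Equality at one such point implies $g=\pm T_k(1-2z)$.
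\end{lemma}

It allows us to minimize the quantity~\eqref{kappa}. Note that $\kappa(s)>1$, because $s$ does not vanish identically on $(1/K,1]$.

\begin{lemma}\label{lem:kappa}
Every $s\in\PP_\nu$ satisfies
\begin{equation}\label{growth}
(1-Kt)s(t)^2\leq(\kappa(s)-1)\sinh^{2}(n\theta_{t})\qquad(0\leq t<1/K).
\end{equation}
In particular, $\kappa(s)\geq\kappa_\nu$, with equality if and only if $s=s_\nu$. Moreover, $\kappa(\varphi_\nu)=1+(K-1)/n^2$.
\end{lemma}

\begin{proof}
The polynomial $g=1-2w_s/(\kappa(s)-1)$ has degree at most $n$, and $|g|\leq1$ on $[1/K,1]$. Lemma~\ref{lem:cheb} gives~\eqref{growth}, which for $t=0$ reads $\kappa(s)\geq\kappa_\nu$. In the case of equality, $g=T_n(1-2z)$, so $s=s_\nu$ by~\eqref{identity}. Conversely, \eqref{trig} and~\eqref{identity} yield
\begin{equation}\label{wopt}
w_{s_{\nu}}=\frac{n^{2}z\,\varphi_{\nu}(z)^{2}}{\sinh^{2}(n\theta)}=\frac{1-T_{n}(\sqrt{1-z})^{2}}{\sinh^{2}(n\theta)},
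\end{equation}
whose maximum on $[0,1]$ is $\kappa_\nu-1$. Finally, $w_{\varphi_\nu}(t)\leq(K-1)t\varphi_\nu(t)^2\leq(K-1)/n^2$ on $[0,1]$, with equality at $t=1$.
\end{proof}

The next lemma is the source of all our upper bounds. It turns~\eqref{WAP} into a single constraint on the spectral distribution of the error left by the coarse-grid correction.

\begin{lemma}\label{lem:key}
The property~\eqref{WAP} is equivalent to
\begin{equation}\label{dual}
f^{T}A^{-1}f\leq Kf^{T}M^{-1}f\quad\text{whenever }P^{T}f=0.
\end{equation}
If it holds, then, for every polynomial $s$,
\begin{equation}\label{key}
\big(w_{s}(X)e,e\big)_{A}\geq0\quad\text{for all }e\in\ker\Pi.
\end{equation}
\end{lemma}

\begin{proof}
We have $\min_v\|u-Pv\|_M=\max\{f^Tu:P^Tf=0,\ \|f\|_{M^{-1}}\leq1\}$. Maximizing over $\|u\|_A\leq1$ and exchanging the two maxima proves the equivalence.

Let $e\in\ker\Pi$ and $f=As(X)e$. Since $As(X)$ is symmetric, $P^Tf=\hP^TAe=0$. Furthermore, $f^TA^{-1}f=(s(X)^2e,e)_A$ and $f^TM^{-1}f=(Xs(X)^2e,e)_A$. Hence~\eqref{key} follows from~\eqref{dual}.
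\end{proof}

For the lower bounds, we use a family of triples with a prescribed coarse matrix.

\begin{lemma}\label{lem:example}
Let $s\in\PP_\nu$, let $B$ be SPD, and let $0<\varepsilon\leq1$. Choose $t_\ast\in(1/K,1]$ with $w_s(t_\ast)=\kappa(s)-1$, and put $\beta=(K-1/t_\ast)^{1/2}$. Then
\begin{displaymath}
A=\begin{pmatrix}\varepsilon I&0\\0&t_{\ast}I\end{pmatrix},\quad M=I,\quad
P=\frac{1}{\sqrt{s(\varepsilon)^{2}+\kappa(s)-1}}\begin{pmatrix}\varepsilon^{-1/2}I\\ \beta I\end{pmatrix}B^{1/2}
\end{displaymath}
form a $K$-admissible triple with $\hP^TA\hP=B$. For a suitable choice of signs,
\begin{equation}\label{angle}
A^{1/2}\hP=\begin{pmatrix}\pm\sqrt{a_{\varepsilon}}\,I\\ \pm\sqrt{1-a_{\varepsilon}}\,I\end{pmatrix}B^{1/2},\qquad
a_{\varepsilon}:=\frac{s(\varepsilon)^{2}}{s(\varepsilon)^{2}+\kappa(s)-1},
\end{equation}
and $a_\varepsilon\to1/\kappa(s)$ as $\varepsilon\to0$.
\end{lemma}

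\begin{proof}
The solutions of $P^Tf=0$ are $f=(-\beta\varepsilon^{1/2}y,\,y)$. For these,
\begin{displaymath}
f^{T}A^{-1}f=(\beta^{2}+1/t_{\ast})\,y^Ty=Ky^Ty\leq Kf^Tf,
\end{displaymath}
which is~\eqref{dual}. The remaining assertions follow from $\beta^2t_\ast s(t_\ast)^2=\kappa(s)-1$.
\end{proof}

\section{Main results}

We begin with the two-grid method. The nonzero eigenvalues of~\eqref{TG} are those of the $A$-self-adjoint matrix $(I-\Pi)q(X)(I-\Pi)$. Hence
\begin{equation}\label{rayleigh}
\rho(E)=\max\big\{|(q(X)e,e)_{A}|:e\in\ker\Pi,\ \|e\|_{A}\leq1\big\}.
\end{equation}
Let $\varrho(q,s)$ be the supremum of $\rho(E)$ over the $K$-admissible triples of all sizes.

\begin{theorem}\label{thm:TG}
Let $K>1$, $m\geq1$, and $\nu\geq0$.

{\rm(a)} For any $q\in\PP_m$ and $s\in\PP_\nu$,
\begin{equation}\label{formula}
\varrho(q,s)=\max_{g\in\{q,-q\}}\ \min_{\tau\geq0}\ \max_{t\in[0,1]}\big\{g(t)+\tau(Kt-1)s(t)^{2}\big\}.
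\end{equation}

{\rm(b)} For any $q\in\PP_m$ and $s\in\PP_\nu$, we have $\varrho(q,s)\geq\frac{\kappa(s)-1}{\kappa(s)+1}$. Equality holds for $q=\frac{\kappa(s)-1-2w_s}{\kappa(s)+1}\in\PP_{2\nu+1}$.

{\rm(c)} With $\ell=\min\{m,2\nu+1\}$,
\begin{displaymath}
\min_{q\in\PP_{m},\,s\in\PP_{\nu}}\varrho(q,s)=\frac{1}{T_{\ell}\big(\frac{K+1}{K-1}\big)}.
\end{displaymath}
The minimum is attained with $q=T_\ell(1-2z)/T_\ell\big(\frac{K+1}{K-1}\big)$. If $m\geq2\nu+1$, then $s_\nu$ is the only optimal prolongator smoother.
\end{theorem}

\begin{proof}
(i) \textit{Proof of} (a): Let $g\in\{q,-q\}$ and $\tau\geq0$. By~\eqref{key}, every $e\in\ker\Pi$ satisfies
\begin{equation}\label{multiplier}
(g(X)e,e)_{A}\leq\big((g+\tau w_{s})(X)e,e\big)_{A}\leq\max_{[0,1]}(g+\tau w_{s})\,\|e\|_{A}^{2}.
\end{equation}
Together with~\eqref{rayleigh}, this proves ``$\leq$'' in~\eqref{formula}.

For the converse, let $\Gamma\subset\mathbb{R}^2$ be the convex hull of the curve $\{(w_s(t),g(t)):t\in[0,1]\}$, and let $g_\ast=\max\{y:(x,y)\in\Gamma,\ x\geq0\}$. The compact convex set $\Gamma$ contains points with $x>0$. By Lagrange duality, there is a $\tau\geq0$ such that $g+\tau w_s\leq g_\ast$ on $[0,1]$. It remains to show that $\varrho(q,s)\geq g_\ast$.

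The value $g_\ast$ is a limit of finite convex combinations $\sum_i\sigma_ig(t_i)$, each having at least two terms, such that $t_i\in(0,1]$ and $\sum_i\sigma_iw_s(t_i)>0$. For such a combination, take
\begin{displaymath}
A=\diag(t_{i}),\qquad M=I,\qquad e_{i}=\sqrt{\sigma_{i}/t_{i}},\qquad f=As(A)e.
\end{displaymath}
Then $Kf^Tf-f^TA^{-1}f=\sum_i\sigma_iw_s(t_i)>0$. Let the columns of $P$ be a basis of $f^\perp$. The triple $(A,M,P)$ is $K$-admissible by~\eqref{dual}, and $\hP^TAe=P^Tf=0$. Since $\|e\|_A=1$, \eqref{rayleigh} gives $\rho(E)\geq\sum_i\sigma_ig(t_i)$, as required.

(ii) \textit{Lower bounds in} (b) \textit{and} (c): For $t\in[1/K,1]$, the triple $A=\diag(t,1)$, $M=I$, $P=(0,1)^T$ is $K$-admissible, and $(1,0)^T\in\ker\Pi$. Thus
\begin{equation}\label{eigcase}
\varrho(q,s)\geq\max_{[1/K,1]}|q|\geq\frac{1}{T_{m}\big(\frac{K+1}{K-1}\big)},
\end{equation}
where the last step is Lemma~\ref{lem:cheb}. Next, take the triple of Lemma~\ref{lem:example} with $B=1$. By~\eqref{angle}, a vector $e\in\ker\Pi$ with $\|e\|_A=1$ satisfies
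\begin{displaymath}
(q(X)e,e)_{A}=(1-a_{\varepsilon})q(\varepsilon)+a_{\varepsilon}q(t_{\ast}).
\end{displaymath}
Let $\varepsilon\to0$, and use $q(t_\ast)\geq-\varrho(q,s)$ from~\eqref{eigcase}. We obtain
\begin{displaymath}
\varrho(q,s)\geq1-\frac{1}{\kappa(s)}-\frac{\varrho(q,s)}{\kappa(s)},
\end{displaymath}
which is the inequality in (b). By Lemma~\ref{lem:kappa},
\begin{displaymath}
\frac{\kappa(s)-1}{\kappa(s)+1}\geq\frac{\kappa_{\nu}-1}{\kappa_{\nu}+1}=\frac{1}{\cosh(2n\theta)}=\frac{1}{T_{2\nu+1}\big(\frac{K+1}{K-1}\big)},
\end{displaymath}
with strict inequality unless $s=s_\nu$. Combined with~\eqref{eigcase}, this proves the lower bound in (c). It also gives the uniqueness assertion once the bound is attained.

(iii) \textit{Upper bounds in} (b) \textit{and} (c): For the polynomial $q$ in (b), we have
\begin{displaymath}
q+\frac{2w_{s}}{\kappa(s)+1}=\frac{\kappa(s)-1}{\kappa(s)+1}\quad\text{and}\quad -q\leq\frac{\kappa(s)-1}{\kappa(s)+1}\quad\text{on }[0,1],
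\end{displaymath}
so equality in (b) follows from (a).

As for (c), note that $T_\ell(1-2z)\geq-1$ for $z\leq1$. In view of (a), it suffices to find a polynomial $S(z)$ of degree at most $\nu$, with no negative zeros, such that
\begin{equation}\label{certificate}
T_{\ell}(1-2z)+zS(z)^{2}\leq1\qquad(z\leq1);
\end{equation}
we then take $s(t)=S(z(t))/S(z(0))$. If $\ell=2j+1$, then $j\leq\nu$, and $S=\sqrt2\,\ell\varphi_j$ gives equality in~\eqref{certificate} by~\eqref{identity}. If $\ell=2j$, then $1\leq j\leq\nu$ and
\begin{displaymath}
1-T_{2j}(1-2z)=8z(1-z)U_{j-1}(1-2z)^{2},
\end{displaymath}
where $U_{j-1}$ is the Chebyshev polynomial of the second kind. With $S(z)=\sqrt8\,(1-z)U_{j-1}(1-2z)$, the left-hand side of~\eqref{certificate} equals
\begin{displaymath}
1-8z^{2}(1-z)U_{j-1}(1-2z)^{2},
\end{displaymath}
which is at most $1$ for $z\leq1$.
\end{proof}

\begin{remark}\rm
The multiplier argument in part (i) is an instance of the S-procedure of control theory (see, e.g.,~\cite{Polik2007}).
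\end{remark}

\begin{remark}\rm
The optimal smoother costs no more than the classical one. Put $Y=\frac{(K+1)I-2KX}{K-1}$ and
\begin{displaymath}
P^{(-1)}=-P,\qquad P^{(0)}=P,\qquad P^{(j+1)}=2YP^{(j)}-P^{(j-1)}.
\end{displaymath}
This is the recurrence of the Chebyshev polynomials of the fourth kind (cf.~\cite{Lottes2023}), and $P^{(\nu)}$ is a multiple of $s_\nu(X)P$ by~\eqref{trig}. For $\nu=1$, the usual damping parameter $\frac43$ is replaced by $\frac{4K}{3K+1}$. As $K\to\infty$, $s_\nu$ tends to $\varphi_\nu$.
\end{remark}

\begin{remark}\rm
There is also a bound in norm. Take the smoother of degree $m$ constructed above for $\ell=2m$, and let $p=T_m(1-2z)/T_m\big(\frac{K+1}{K-1}\big)$. Since $2T_m^2=1+T_{2m}$, \eqref{multiplier} and~\eqref{certificate} give
\begin{displaymath}
\|p(X)(I-\Pi)\|_{A}\leq\frac{1}{T_{m}\big(\frac{K+1}{K-1}\big)}\leq2\left(\frac{\sqrt{K}-1}{\sqrt{K}+1}\right)^{m}.
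\end{displaymath}
This is the familiar bound for $m$ steps of a two-level conjugate gradient method with condition number $K$, which solves a coarse problem in every step. Here it is reached with a single coarse solve, of no larger dimension but with a wider stencil.
\end{remark}

We turn to multilevel methods. Given $s\in\PP_\nu$, a \emph{$K$-admissible hierarchy} with $L+1$ levels consists of $K$-admissible triples $(A_k,M_k,P_k)$, $0\leq k<L$, and a coarsest matrix $A_L$, related by
\begin{displaymath}
X_{k}=M_{k}^{-1}A_{k},\qquad \hP_{k}=s(X_{k})P_{k},\qquad A_{k+1}=\hP_{k}^{T}A_{k}\hP_{k}.
\end{displaymath}
Redundant columns of $\hP_k$, if there are any, are deleted. For a polynomial $p$ with $p(0)=1$, the symmetric cycle of index $\gamma$ is defined by $E_L=0$ and
\begin{equation}\label{MG}
E_{k}=p(X_{k})\Big(I-\hP_{k}\big(I-E_{k+1}^{\gamma}\big)A_{k+1}^{-1}\hP_{k}^{T}A_{k}\Big)p(X_{k}).
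\end{equation}
The cases $\gamma=1$ and $\gamma=2$ are the V- and the W-cycle. By induction, $E_k$ is self-adjoint and positive semidefinite with respect to $(\cdot,\cdot)_{A_k}$.

\begin{theorem}\label{thm:MG}
Let $K>1$ and $s\in\PP_\nu$, and let $\gamma$ and $L$ be positive integers. Define
\begin{equation}\label{recursion}
r_{0}=0,\qquad r_{j+1}=1-\frac{1-r_{j}^{\gamma}}{\kappa(s)}.
\end{equation}
Then
\begin{equation}\label{MGminimax}
\min_{p(0)=1}\ \sup\|E_{0}\|_{A_{0}}=r_{L},
\end{equation}
where $p$ may have any degree and the supremum is over all $K$-admissible hierarchies with $L+1$ levels. The value $r_L$ is minimized over $\PP_\nu$ only by $s=s_\nu$, and in this case the minimum in~\eqref{MGminimax} is attained by
\begin{equation}\label{popt}
p_{\nu}(t):=\frac{\sqrt{1-z}\;T_{2\nu+1}(\sqrt{1-z})}{\cosh\theta\,\cosh(n\theta)}\in\PP_{\nu+1}.
\end{equation}
If $\gamma=1$, then $r_L=1-\kappa(s)^{-L}$. If $\gamma\geq2$, then $\sup_Lr_L<1$ if and only if $\kappa(s)<\gamma$.
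\end{theorem}

\begin{proof}
Write $\kappa=\kappa(s)$.

(i) \textit{Lower bound}: Fix $p$ and argue by induction on $L$, the case $L=0$ being trivial. Take a $K$-admissible hierarchy with $L$ levels, finest matrix $B$, and error propagation matrix $E_B$. Let $E_Bv=rv$, where $r=\|E_B\|_B$ and $\|v\|_B=1$. Add the triple of Lemma~\ref{lem:example} as a new finest level, and put $u=A^{-1/2}(B^{1/2}v,\,0)$. Then $\|u\|_A=1$ and $Xu=\varepsilon u$, while~\eqref{angle} shows that $B^{-1}\hP^TAu=\pm\sqrt{a_\varepsilon}\,v$. Therefore,
\begin{displaymath}
(E_{0}u,u)_{A}=p(\varepsilon)^{2}\big(1-a_{\varepsilon}(1-r^{\gamma})\big)\longrightarrow1-\frac{1-r^{\gamma}}{\kappa}\qquad(\varepsilon\to0).
\end{displaymath}
The limit is continuous and increasing in $r$, and the supremum of the possible values of $r$ is at least $r_{L-1}$. Hence $\sup\|E_0\|_{A_0}\geq r_L$.

(ii) \textit{Upper bound}: The polynomial $F:=(\kappa-1-w_s)/\kappa$ is nonnegative on $[0,1]$, and $F(0)=1$. Suppose that
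\begin{equation}\label{pcond}
p(0)=1\quad\text{and}\quad p^{2}\leq\min\{1,F\}\quad\text{on }[0,1].
\end{equation}
Then $p^2+w_s/\kappa\leq1-1/\kappa$. By~\eqref{rayleigh} and~\eqref{multiplier}, the two-grid matrix $p(X_k)(I-\Pi_k)p(X_k)$ of level $k$ has $A_k$-norm at most $1-1/\kappa$. If $\|E_{k+1}\|_{A_{k+1}}\leq r\leq1$, then, in the ordering induced by $(\cdot,\cdot)_{A_k}$,
\begin{displaymath}
E_{k}\preceq(1-r^{\gamma})\,p(X_{k})(I-\Pi_{k})p(X_{k})+r^{\gamma}p(X_{k})^{2}\preceq\Big(1-\frac{1-r^{\gamma}}{\kappa}\Big)I.
\end{displaymath}
Thus $\|E_0\|_{A_0}\leq r_L$.

To satisfy~\eqref{pcond}, take $p=(1-t)^NF$ with an integer $N\geq\max_{[0,1]}|F'|$. Then $0\leq p\leq(1-t)^N(1+Nt)\leq1$, so $p^2\leq p\leq F$. For $s=s_\nu$, a lower degree suffices. Indeed, \eqref{wopt} gives
\begin{displaymath}
F=\frac{T_{n}(\sqrt{1-z})^{2}}{\cosh^{2}(n\theta)}\leq1\quad\text{on }[0,1],
\end{displaymath}
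and $p_\nu^2=(1-t)F$ because $1-z=(1-t)\cosh^2\theta$.

(iii) \textit{The recursion}: By induction, $r_L$ is strictly increasing in $\kappa$, so Lemma~\ref{lem:kappa} identifies the optimal $s$. The formula for $\gamma=1$ is immediate. In general, $r_j$ increases to the smallest fixed point of~\eqref{recursion} in $[0,1]$. A number $r\in[0,1)$ is a fixed point if and only if $1+r+\cdots+r^{\gamma-1}=\kappa$. For $\gamma\geq2$, such an $r$ exists if and only if $\kappa<\gamma$.
\end{proof}

\begin{remark}\rm
The passage from a two-grid bound to the recursion in part (ii) is standard; see~\cite{Notay2007}. Theorem~\ref{thm:MG} supplies the exact two-grid constant and shows that the recursion loses nothing. For the W-cycle, $r_L\to\min\{1,\kappa(s)-1\}$, so the entries of Table~\ref{tab:1} that are below $1$ are the exact level-independent factors. For $\gamma\geq2$, uniform convergence can be guaranteed with a smoother of degree $\nu$ if and only if
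\begin{displaymath}
2\nu+1>\frac{\artanh\gamma^{-1/2}}{\artanh K^{-1/2}}.
\end{displaymath}
Below this threshold, no amount of polynomial relaxation helps in the worst case.
\end{remark}

One might hope to beat $\kappa_\nu$ with a prolongator that is not a polynomial in $X$, for instance by energy minimization over the same sparsity pattern~\cite{Mandel1999}. The next theorem excludes this.

Consider paths $G_0,\ldots,G_L$. For $k<L$, let the vertices of $G_k$ be partitioned into intervals (the aggregates), one for each vertex of $G_{k+1}$, and let $P_k$ be the piecewise constant prolongator. We call a prolongator from $G_{k+1}$ to $G_k$ \emph{$\nu$-local} if its row sums equal $1$ and each column vanishes at distance greater than $\nu$ from its aggregate. A Dirichlet condition is then imposed at the left endpoint of each path, by deleting the corresponding rows and columns from all matrices.

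\begin{theorem}\label{thm:path}
Let $K>1$ and $\varepsilon>0$, and let $\nu\geq0$, $b\geq0$, and $L\geq1$ be integers. There exist paths and aggregates as above, and a weighted Laplacian $A_0$ on $G_0$, with the following properties.

{\rm(a)} For every $s\in\PP_\nu$, there are diagonal matrices $M_k$ such that $A_0$, $s$, and the $P_k$ generate a $K$-admissible hierarchy whose prolongators $\hP_k$ are $\nu$-local.

{\rm(b)} Consider any V-cycle for $A_0$ with $\nu$-local prolongators, Galerkin coarse matrices $A_k$, and an exact solve on level $L$. Let its pre- and post-relaxations be $I-R_kA_k$ and $I-R_k^TA_k$, where $R_k$ has bandwidth at most $b$. Then its error propagation matrix satisfies $\|E_0\|_{A_0}\geq1-\kappa_\nu^{-L}-\varepsilon$.
\end{theorem}

\begin{proof}
Fix $K'\in(1,K)$, and put $\eta=\artanh(K')^{-1/2}$, $\xi=\cosh2\eta$, and $\kappa'=\coth^2(n\eta)$. Note that $\kappa'\to\kappa_\nu$ as $K'\to K$.

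(i) \textit{The cell}: Let $h_j=\cosh((2j-n)\eta)$ for $0\leq j\leq n$. The cell is the path with vertices $-1,0,\ldots,n+1$. Its inner edges $\{j-1,j\}$, $1\leq j\leq n$, have weights $h_{j-1}h_j$, and its two outer edges have the weight
\begin{displaymath}
h_{0}(\xi h_{0}-h_{1})=\sinh(2\eta)\sinh(n\eta)\cosh(n\eta).
\end{displaymath}
The vertex $j\in\{0,\ldots,n\}$ has the mass $\mu_j=(\xi+1)d_jh_j^2$, where $d_0=d_n=1$ and $d_j=2$ otherwise. The cell is symmetric under $j\mapsto n-j$.

Let $\mathcal{E}(u)$ be the sum over all edges of the weight times the squared increment of $u$. If $u_{-1}=u_{n+1}=0$ and $y_j=h_ju_j$, then the relation $h_{j-1}+h_{j+1}=2\xi h_j$ yields
\begin{displaymath}
\mathcal{E}(u)=\xi\sum_{j=0}^{n}d_{j}y_{j}^{2}-2\sum_{j=1}^{n}y_{j-1}y_{j}.
\end{displaymath}
Since $2\big|\sum_jy_{j-1}y_j\big|\leq\sum_jd_jy_j^2$ and $\frac{\xi-1}{\xi+1}=\frac1{K'}$, it follows that
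\begin{equation}\label{cell}
\frac{1}{K'}\sum_{j=0}^{n}\mu_{j}u_{j}^{2}\leq\mathcal{E}(u)\leq\sum_{j=0}^{n}\mu_{j}u_{j}^{2}\qquad(u_{-1}=u_{n+1}=0).
\end{equation}
The resistance of an edge is the reciprocal of its weight. Because
\begin{displaymath}
\frac{\sinh2\eta}{h_{j-1}h_{j}}=\tanh\big((2j-n)\eta\big)-\tanh\big((2j-2-n)\eta\big),
\end{displaymath}
the inner edges have total resistance $2\tanh(n\eta)/\sinh2\eta$. Adding the outer edges gives $2\coth(n\eta)/\sinh2\eta$. Hence the inner edges carry the fraction $1/\kappa'$ of the resistance of the cell.

(ii) \textit{The hierarchy}: Let $G_L$ consist of $J$ edges of weight $1$. To obtain $G_k$, replace each edge of $G_{k+1}$ by a cell, whose weights and masses are scaled by a common factor so that it has the resistance of that edge. The vertices inherited from $G_{k+1}$ are called old. In each cell, the vertices $0,\ldots,\nu$ join the aggregate of the left old vertex, and $\nu+1,\ldots,n$ join that of the right one. Let $B_k$ be the weighted Laplacian of $G_k$, and put $A_0=B_0$.

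Let $D_k$ be diagonal, with $K/K'$ times the mass at each new vertex and a large number $\Lambda$ at each old vertex. By~\eqref{cell}, $D_k-B_k$ is positive definite on the vectors that vanish at the old vertices. Thus $B_k\preceq D_k$ if $\Lambda$ is large enough.

Given $u$, let $v$ be its restriction to the old vertices. In each cell, apply the first inequality in~\eqref{cell} to the even extension of $(u_j-u_{-1})_{j\leq\nu}$ across the middle edge. It shows that $\sum_{j=0}^\nu\mu_j(u_j-u_{-1})^2$ is at most $K'$ times the energy of $u$ on the left half of the cell. The right half is treated in the same way. Summation gives $\|u-P_kv\|_{D_k}^2\leq K\|u\|_{B_k}^2$, so $(B_k,D_k,P_k)$ is $K$-admissible.

(iii) \textit{Proof of} (a): Put $Z=D_k^{-1}B_k$. For $1\leq i\leq\nu$, the vector $Z^iP_kv$ is supported on the vertices $\nu+1-i,\ldots,\nu+i$ of the cells. The rows of $Z$ at new vertices do not depend on the scaling of the cell. Consequently, on a cell with end values $v_-$ and $v_+$,
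\begin{displaymath}
s(Z)P_{k}v=v_{-}+(v_{+}-v_{-})\chi,
\end{displaymath}
where the profile $\chi$ is the same for all cells, $\chi_{-1}=\chi_0=0$, and $\chi_n=\chi_{n+1}=1$. Hence $s(Z)P_k$ is $\nu$-local, and its Galerkin matrix is a positive multiple of $B_{k+1}$. Multiplying $B_k$ and $D_k$ by a common factor changes neither $Z$ nor admissibility. Assertion (a) follows, with $M_k$ a multiple of $D_k$.

(iv) \textit{Proof of} (b): Let $\widetilde P_k$ be $\nu$-local. An old vertex and its neighbors lie at distance greater than $\nu$ from all other aggregates. So $\widetilde P_kv$ agrees with $v$ at the old vertices and is constant along all outer edges. By part (i) and the Cauchy--Schwarz inequality, its energy on a cell is at least $\kappa'$ times the energy of $v$ on the corresponding edge.

Put $I_k=\widetilde P_0\cdots\widetilde P_{k-1}$ and $I_0=I$. The part of $G_0$ that replaces one edge of $G_L$ will be called a segment. By iteration, if $y\in\operatorname{range}(I_L)$ increases by $\delta$ across a segment, then its energy on that segment is at least $(\kappa')^L\delta^2$.

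The standard product form of the V-cycle (see, e.g.,~\cite[Chapter 5]{Vassilevski2008}) is $E_0=S^\ast(I-\Pi_L)S$. Here $\Pi_L$ is the $A_0$-orthogonal projector onto $\operatorname{range}(I_L)$,
\begin{displaymath}
S=\big(I-I_{L-1}R_{L-1}I_{L-1}^{T}A_{0}\big)\cdots\big(I-I_{0}R_{0}I_{0}^{T}A_{0}\big),
\end{displaymath}
and $S^\ast$ is the $A_0$-adjoint of $S$. Let $A_0u$ be the unit vector at the right endpoint. Then $u$ is the potential of a unit current, and $\|u\|_{A_0}^2=J$. The matrices $I_kR_kI_k^T$ have bandwidths bounded in terms of $b$, $\nu$, and $L$. Hence $Su=u$ outside the last $J_0$ segments, where $J_0$ depends only on $b$, $\nu$, and $L$. On each of the other segments, for any $y\in\operatorname{range}(I_L)$, the energy of $Su-y$ is at least
\begin{displaymath}
1-2\delta+(\kappa')^{L}\delta^{2}\geq1-(\kappa')^{-L}.
\end{displaymath}
We conclude that
\begin{displaymath}
\|E_{0}\|_{A_{0}}\geq\frac{\|(I-\Pi_{L})Su\|_{A_{0}}^{2}}{\|u\|_{A_{0}}^{2}}\geq\Big(1-\frac{J_{0}}{J}\Big)\big(1-(\kappa')^{-L}\big).
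\end{displaymath}
It remains to choose $K'$ close to $K$ and $J$ large.
\end{proof}

The last theorem concerns the approximation power of the optimally smoothed space. Let $\lambda_1\leq\lambda_2\leq\cdots$ be the eigenvalues of $X$, and let $\widehat\lambda_1\leq\widehat\lambda_2\leq\cdots$ be the Ritz values of the pencil $(A,M)$ on the range of $\hP$.

\begin{theorem}\label{thm:approx}
Let $(A,M,P)$ be $K$-admissible, and let $\hP=s_\nu(X)P$.

{\rm(a)} The triple $(A,M,\hP)$ is again $K$-admissible.

{\rm(b)} If $\lambda_j<1/K$, then $\operatorname{rank}\hP\geq j$ and $\lambda_j\leq\widehat\lambda_j\leq\lambda_j\coth^2(n\theta_{\lambda_j})$.

{\rm(c)} Let $0<\alpha<1/K$ and $A\succeq\alpha M$. If
\begin{equation}\label{degree}
\frac{\sinh(n\theta_{\alpha})}{n\sinh\theta_{\alpha}}\geq\frac{1}{\sqrt{K\alpha}},
\end{equation}
then the strong approximation property holds with the constant $K$:
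\begin{equation}\label{SAP}
\|u-\Pi u\|_{A}^{2}\leq K\|Au\|_{M^{-1}}^{2}\quad\text{for all }u.
\end{equation}
Conversely, suppose that some $s\in\PP_\nu$ yields~\eqref{SAP}, with $CK$ in place of $K$, for all $K$-admissible triples with $A\succeq\alpha M$. Then
\begin{equation}\label{necessary}
\cosh^{2}(n\theta_{\alpha})\geq\frac{1-K\alpha}{CK\alpha}.
\end{equation}
\end{theorem}

\begin{proof}
Throughout the proof, we use that $w_{s_\nu}$ is a positive multiple of $(Kt-1)\varphi_\nu(z)^2$.

(i) \textit{Proof of} (a): By~\eqref{trig}, $|\varphi_\nu(z)|\leq1$ for $z\in[0,1]$ and $\varphi_\nu(z)\geq1$ for $z\leq0$. Hence $(Kt-1)\varphi_\nu(z)^2\leq Kt-1$ on $[0,1]$. If $\hP^Tf=0$, then $e=A^{-1}f\in\ker\Pi$, and~\eqref{key} gives
\begin{displaymath}
0\leq\big((KX-I)e,e\big)_{A}=Kf^{T}M^{-1}f-f^{T}A^{-1}f.
\end{displaymath}
This is~\eqref{dual} for $\hP$.

(ii) \textit{Proof of} (b): Let $G(t)=T_n(\sqrt{1-z})^2$. By~\eqref{wopt} and~\eqref{key}, $(G(X)e,e)_A\leq\|e\|_A^2$ for $e\in\ker\Pi$. Moreover, $G\geq0$ on $[0,1]$ and $G\geq\cosh^2(n\theta_{\lambda_j})$ on $[0,\lambda_j]$. Let $Q$ be the $A$-orthogonal projector onto the span $\mathcal{U}$ of the first $j$ eigenvectors of $X$. Then
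\begin{displaymath}
\|(I-\Pi)Q\|_{A}=\|Q(I-\Pi)\|_{A}\leq\frac{1}{\cosh(n\theta_{\lambda_{j}})}.
\end{displaymath}
Thus $\|\Pi u\|_A\geq\tanh(n\theta_{\lambda_j})\|u\|_A$ on $\mathcal{U}$, and in particular $\operatorname{rank}\hP\geq j$.

It follows that the Rayleigh quotient of $X^{-1/2}\Pi X^{-1/2}$ with respect to $(\cdot,\cdot)_A$ is at least $\tanh^2(n\theta_{\lambda_j})/\lambda_j$ on $\mathcal{U}$. This matrix has the same nonzero eigenvalues as $\Pi X^{-1}\Pi$. These are the numbers $1/\widehat\lambda_i$, because $(X^{-1}u,u)_A=\|u\|_M^2$. Both inequalities in (b) now follow from the min-max principle.

(iii) \textit{Sufficiency in} (c): The condition~\eqref{degree} forces $\nu\geq1$. The zeros of $\varphi_\nu$ are $z_i=\sin^2(i\pi/n)$, $1\leq i\leq\nu$. Therefore, the function
\begin{displaymath}
g(z):=\big(1+(K-1)z\big)\varphi_{\nu}(z)^{2}=Kt\,\varphi_{\nu}(z)^{2}
\end{displaymath}
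is a product of positive linear factors on $(z(0),z_1)$, and hence is log-concave there. We have $g(0)=1$, and~\eqref{degree} says that $g(z(\alpha))\geq1$. By concavity, $g\geq1$ on $[z(\alpha),0]$, $g\leq1$ on $[0,z_1]$, and
\begin{displaymath}
0\geq g'(0)=K-1-\frac{n^{2}-1}{3}.
\end{displaymath}
For $z\in[z_1,1]$, we use $z\varphi_\nu(z)^2\leq n^{-2}$ and $z_1\geq4/n^2$ to get
\begin{displaymath}
g(z)\leq\frac{1}{n^{2}}\Big(\frac{1}{z_{1}}+K-1\Big)\leq\frac14+\frac13<1.
\end{displaymath}
Altogether, for $t\in[\alpha,1]$,
\begin{displaymath}
(Kt-1)\varphi_{\nu}(z)^{2}=\Big(1-\frac{1}{Kt}\Big)g(z)\leq1-\frac{1}{Kt}.
\end{displaymath}
Now~\eqref{key} shows that $e=u-\Pi u$ satisfies $\|e\|_M^2\leq K\|e\|_A^2$. Hence
\begin{displaymath}
\|e\|_{A}^{2}=e^{T}Au\leq\sqrt{K}\,\|e\|_{A}\|Au\|_{M^{-1}},
\end{displaymath}
which proves~\eqref{SAP}.

(iv) \textit{Necessity in} (c): Take the triple of Lemma~\ref{lem:example} with $B=1$ and $\varepsilon=\alpha$, and let $u=(1,0)^T$. Then $\|Au\|_{M^{-1}}^2=\alpha\|u\|_A^2$ and $\|u-\Pi u\|_A^2=(1-a_\alpha)\|u\|_A^2$. Using~\eqref{growth}, we arrive at
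\begin{displaymath}
CK\alpha\geq1-a_{\alpha}=\frac{\kappa(s)-1}{s(\alpha)^{2}+\kappa(s)-1}\geq\frac{1-K\alpha}{\cosh^{2}(n\theta_{\alpha})},
\end{displaymath}
which is~\eqref{necessary}.
\end{proof}

\begin{remark}\rm
For the classical smoother, the triangle inequality bounds the constant in~\eqref{WAP} for the smoothed prolongator by $(\sqrt K+C_\nu)^2$, which grows like $\nu^2$ by~\cite{Xu2018}. Part (a) shows that $s_\nu$ causes no loss for any degree.
\end{remark}

\begin{remark}\rm
Let $K\geq2$ and $K\alpha\to0$. By~\eqref{degree} and~\eqref{necessary}, the least degree that guarantees~\eqref{SAP} is $\frac{1+o(1)}{4\theta}\log\frac1{K\alpha}$.

As an example, let $A$ be the stiffness matrix of a uniformly elliptic diffusion problem on a quasi-uniform mesh of size $h$, and let $M$ be a multiple of the lumped mass matrix $M_h$. Suppose that the aggregates have diameter $H$ and satisfy $\min_v\|u-Pv\|_{M_h}\leq cH\|u\|_A$. Then $K$ is of order $(H/h)^2$, and $K\alpha$ is of order $H^2$. The smoother widens each basis function by $O(H\log\frac1H)$, and the Galerkin error for $Au=M_hf$ is at most $cH\|f\|_{M_h}$ in the energy norm, with the same constant $c$. Supports of this size also occur in the localized orthogonal decomposition~\cite{Malqvist2014}. That method and its algebraic counterpart~\cite{Hu2019} approximate a projection onto a complement of the coarse space, which adds a truncation term to the error bound. The estimate~\eqref{SAP} needs no such projection and has no such term.
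\end{remark}

\end{document}
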